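# Low-Rank Tensor Discriminant Analysis under Imperfect Gaussianization: Computational Limits and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han and Li (2025) classify tensors by mapping them close to a tensor Gaussian mixture and fitting a discriminant of CP rank $R$. Their risk decomposition charges a total variation mismatch $\epsilon$ at face value. We ask how far this is possible with $n$ training tensors per class, each having $d\ge n$ entries. Exhaustive search does pay only $O(\epsilon)$. For efficient methods we obtain two larger costs. The cost is $\epsilon\sqrt{d/n}$, at every rank, when the training tensors are independent. It is $\epsilon\min\{\sqrt{Rd/n},\,d/n\}$ when the mismatch may depend on the sample. One polynomial-time classifier attains both costs. Lower bounds for low-degree polynomials match them up to logarithmic factors, and a reduction connects these bounds to arbitrary classifiers. Adaptivity therefore leaves the statistical bound unchanged but raises the computational cost by a factor of up to $\sqrt R$.

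## 1 Introduction

Tensor predictors often have many more entries than there are observations. Chen, Han and Li (2025), CHL below, handle this by assuming a tensor Gaussian mixture model (TGMM) whose discriminant has CP rank $R$. For $d_1\times\cdots\times d_M$ tensors they obtain the excess risk $R\bar d/n$, where $\bar d=\sum_m d_m$. Their initialization requires every CP weight to be much larger than $\sqrt{p/n}$, where $p$ is the longer side of the most balanced unfolding. The sample size can thus be far below $d=\prod_m d_m$.

For non-Gaussian data, CHL first apply a learned flow. The proof of their Theorem 4.3 adds to the risk twice the total variation distance between the latent law and a TGMM. This accounts for the test point, but the classifier is analyzed as if its training tensors were exactly Gaussian. Those tensors are mismatched too. Since the flow is fitted on the same sample, their mismatch may even depend on one another's noise.

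We study what this costs. Our upper bounds on the excess risk are as follows, with logarithms omitted.

| Mismatch of size $\epsilon$ | Exhaustive search | Polynomial time |
|---|---|---|
| Independent | $R\bar d/n+\epsilon$ | $Rp/n+\epsilon\sqrt{d/n}$ |
| Adaptive | $R\bar d/n+\epsilon$ | $Rp/n+\epsilon\min\{\sqrt{Rd/n},\,d/n\}$ |

We prove low-degree lower bounds matching both $\epsilon$ terms in the last column.

The main construction cancels the signal in the sample mean. It also correlates the outliers with the clean noise, so that second moments reveal nothing about them. The first remaining trace is of order four, and it weakens as the rank grows. A quartic spectral filter detects the outliers at this level. Independent outliers cannot correlate with the clean noise, and this lets us remove the rank from their cost.

### 1.1 Related Work and What Is New

**Robust structured estimation.** Filtering is due to Diakonikolas et al. (2016). For sparse means, Balakrishnan et al. (2017), Diakonikolas, Kane and Stewart (2017), and Brennan and Bresler (2020) give algorithms and hardness evidence at a sample size quadratic in the sparsity. The analogous guess for rank $R$ is $\epsilon^2R^2d$. We find $\epsilon^2d$ for independent mismatch and $\min\{\epsilon^2Rd,\epsilon d\}$ for adaptive mismatch. Lyu and Xia (2023) give a related low-degree bound for balanced low-rank matrix mixtures.

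**Robust mean testing.** The closest work is Canonne et al. (2023), on testing whether an unstructured mean is zero. They find the efficient threshold $\epsilon\sqrt{d/n}$ for its squared norm, under both oblivious and adaptive contamination. Our Gram filter and row-sum trimming follow their tester, and our lower bound for independent mismatch is a tensor version of theirs. In their problem the two adversaries differ statistically and agree computationally. Here the reverse happens. The new results are the rank-dependent lower bound, the filter that matches it, and the rank-free estimator under independence.

**Adaptive and oblivious adversaries.** Blanc et al. (2022) and Blanc and Valiant (2025) prove equivalences between such adversaries up to polynomial changes in sample size. Our results give evidence that computation alone can force such a change.

**Techniques.** Hiding a signal with a negative spike is an idea of Bandeira, Kunisky and Wein (2020). Certificates built from two copies of the data appear in Hopkins, Shi and Steurer (2015) and Johnston, Lovitz and Vijayaraghavan (2023). We bound ours by iterating the matrix Khintchine inequality, as in Bandeira et al. (2025). We use the low-degree frameworks of Kunisky, Wein and Bandeira (2019) and Schramm and Wein (2022).

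### 1.2 Notation and Organization

Fix $S\subset[M]$ minimizing $p=\max\{d_S,d_{S^c}\}$, where $d_S=\prod_{m\in S}d_m$. Then $p\ge\sqrt d$. Write $\mathrm{mat}_S$ for the corresponding unfolding. For a matrix $A$, let $\|A\|$ be its spectral norm, $\Pi_rA$ a best rank-$r$ approximation, and $\|A\|_{(r)}=\|\Pi_rA\|_F$. The indicator vector of a set $T$ is $1_T$. Constants $c,C$ depend only on $M$ and on $C_0$ below.

Section 2 gives the model and the method, Section 3 the theorems, and Section 4 concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 Tensor Discriminant Analysis under Mismatch

### 2.1 The Model and Two Kinds of Mismatch

Fix $M\ge2$ and $C_0\ge3$. Throughout,
$$Rp\le n\le d,\qquad d_m^2\le C_0d\quad(m\in[M]).$$
For $y=1,2$, let $Q_y$ be Gaussian with mean $\mathcal M_y$ and covariance $\Sigma=\otimes_m\Sigma_m$, whose eigenvalues lie in $[C_0^{-1},C_0]$. Put
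$$\mathcal D=\mathcal M_2-\mathcal M_1,\qquad \mathcal B=\mathcal D\times_{m=1}^M\Sigma_m^{-1},\qquad \Delta^2=\langle\mathcal B,\mathcal D\rangle .$$
Assume that $\Delta\in[C_0^{-1},C_0]$ and that $\mathcal B$, hence also $\mathcal D$, has CP rank at most $R$. The means and covariances are unknown. We impose no incoherence or minimum-weight condition.

The true class laws $P_y$ satisfy $\mathrm{TV}(P_y,Q_y)\le\epsilon$, and the classes are equally likely. The training tensors $\mathcal X_i^{(y)}$, $i\in[n]$, arise in one of two ways.

- **Model I (independent mismatch).** They are independent draws from $P_y$.
- **Model A (adaptive mismatch).** They are drawn as in Model I. An adversary who knows the parameters and the sample then replaces at most $\epsilon n$ tensors in each class.

Model I describes a classifier trained on data not used to fit the flow. Model A is the standard worst-case model of sample-dependent mismatch. We do not claim that a particular flow produces it.

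Let $\mathcal E_P(\Upsilon)$ be the misclassification probability of $\Upsilon$ under $P$ minus the Bayes error under $P$. Every misclassification probability changes by at most $\epsilon$ from $P$ to $Q$, so
$$|\mathcal E_P(\Upsilon)-\mathcal E_Q(\Upsilon)|\le2\epsilon. \tag{1}$$

### 2.2 Estimation of the Discriminant Tensor

The method takes $R$, $\epsilon$ and $C_0$ as inputs. For a large constant $C_1$, set
$$X_i=\mathrm{mat}_S(\mathcal X_i^{(2)}-\mathcal X_i^{(1)}),\qquad k=\lceil6\epsilon n+\log d\rceil,\qquad\theta=C_1\sqrt{nd}\,\log d .$$
Define symmetric matrices of sizes $n$ and $n^2$ by
$$H_{ij}=\langle X_i,X_j\rangle\mathbf 1\{i\ne j\},\qquad K_{(i_1,i_3),(i_2,i_4)}=\operatorname{tr}(X_{i_1}X_{i_2}^\top X_{i_3}X_{i_4}^\top).$$
Let $H_J$ and $K_J$ be their restrictions to $J$ and $J\times J$. The quadratic form of $K$ at $1_T\otimes1_T$ is the sum of the fourth powers of the singular values of $\sum_{i\in T}X_i$. By Cauchy–Schwarz,
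$$\Big\|\sum_{i\in T}X_i\Big\|_{(2R)}^2\le|T|\sqrt{2R\,\|K_J\|}\qquad\text{for all }T\subset J. \tag{2}$$

**Procedure 1 (Filtering).** Give every $i\in J$ a budget $c_i=1$. While $J$ fails a given check, compute the check's scores $\tau_i\ge0$. Subtract $\alpha\tau_i$ from each $c_i$, where $\alpha=\min_{i\in J:\tau_i>0}c_i/\tau_i$, and delete from $J$ the indices with zero budget.

**Algorithm 2 (Quartic filtering).**

1. Start from $J=\{i:\|X_i\|_F^2\le C_1d\}$. Filter until $\|H_J\|\le2\theta$. The scores are $\tau_i=\psi_i^2$, where $\psi$ is a unit eigenvector for an eigenvalue of largest modulus. Call the resulting set $J_1$.
2. Delete the $2k$ indices with the smallest row sums $r_i=\sum_{j\in J_1}H_{ij}$.
3. Filter until $\|K_J\|\le2\theta^2$. The scores are $\tau_i=\sum_j(\psi_{ij}^2+\psi_{ji}^2)$, where $\psi$ is the analogous eigenvector of $K_J$.
4. For the current $J$, let $\hat D=\Pi_R(|J|^{-1}\sum_{i\in J}X_i)$ and
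$$\tau_i=\big(\langle X_i,\hat D/\|\hat D\|_F\rangle-C_1\sqrt{\log d}\big)_+,$$
with $0/0=0$. Filter until $\sum_{i\in J}\tau_i\le2C_1Rp$.
5. Return the final $\hat D$, folded into a tensor $\hat{\mathcal D}$.

Every filtering round deletes an index, so the algorithm needs $O(n)$ spectral decompositions of matrices of polynomial size.

**The classification rule.** Split the differences $W_j=(\mathcal X^{(1)}_{2j}-\mathcal X^{(1)}_{2j-1})/\sqrt2$ into $10k$ blocks of size $\lfloor n/(20k)\rfloor$. In each block, average $(d_m/d)\,\mathrm{mat}_m(W_j)\mathrm{mat}_m(W_j)^\top$. Let $\hat\Sigma_m$ be the block average at the center of the smallest spectral-norm ball containing a majority of the averages. Put $\hat{\mathcal B}=\hat{\mathcal D}\times_m\hat\Sigma_m^{-1}$. Let $\mathrm{med}_y(V)$ be the median of $\langle\mathcal X_i^{(y)},V\rangle$ over $i$. The rule is
$$\hat\Upsilon(\mathcal X)=\mathbf 1\big\{2\langle\mathcal X,\hat{\mathcal B}\rangle\ge \mathrm{med}_1(\hat{\mathcal B})+\mathrm{med}_2(\hat{\mathcal B})\big\}, \tag{3}$$
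where the value 1 means class 2.

## 3 Theoretical Analysis

**Statistical benchmark.** Without a limit on computation, an additive bound holds in both models.

**Theorem 3.1.** *There is a classifier with $\mathcal E_P\le C(\epsilon+R\bar d/n)$ with probability at least $1-Cd^{-c}$, in Model I and in Model A.*

The second term is the minimax rate in Theorem 3.4 of CHL.

**Polynomial-time upper bound.** Define
$$\Lambda_{\rm I}=\sqrt{d/n},\qquad\Lambda_{\rm A}=\min\{\sqrt{Rd/n},\ d/n\}.$$

**Theorem 3.2 (Upper bound).** *In Model $\star\in\{\mathrm I,\mathrm A\}$, with probability at least $1-Cd^{-c}$, Algorithm 2 and the rule (3) satisfy*
$$\min\{1,\|\hat{\mathcal D}-\mathcal D\|_F^2\}+\mathcal E_P(\hat\Upsilon)\le C\Big(\frac{Rp}{n}+\epsilon\Lambda_\star\log d\Big).$$

The algorithm is not told which model holds. If $\epsilon<n^{-1/2}$, then $\epsilon\Lambda_\star\le Rp/n$, so a lower bound is needed only for larger $\epsilon$.

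**A least favorable sample.** Let $R\ge2$, $0<\delta\le1/2$ and $a=\delta/\sqrt d$. Choose the following.

| | $r$ | $\chi$ | $q$ | $\xi\in\{0,1\}^n$ |
|---|---|---|---|---|
| Model I | $1$ | $0$ | $\epsilon$ | i.i.d. Bernoulli($q$) |
| Model A | $R-1$ | $1$ | $\lfloor\epsilon n\rfloor/n$ | uniform with $qn$ ones |

Independently of $\xi$, let $U_1,\dots,U_r$ be i.i.d. outer products of $M$ independent uniform sign vectors. Identifying tensors with vectors in $\mathbb R^d$, put
$$v=r^{-1/2}\sum_{t=1}^rU_t,\qquad s_i=a(1-\xi_i/q),\qquad\Gamma=I_n+\chi a^2\,11^\top .$$
Let $e$ be the tensor whose first entry is one and whose other entries are zero. Take $\Sigma=I$, $\mathcal M_1=0$ and $\mathcal M_2=\mathcal B=e+av$.

The class-1 sample is independent standard Gaussian. The class-2 tensors are $e$ plus the rows of an $n\times d$ matrix $\mathbf X$, for which we consider two laws:
$$\begin{aligned}\mathbb H_1&:\ \mathbf X=sv^\top+\mathbf W,\ \text{ where, given }(s,v),\ \mathbf W\text{ has i.i.d. }N(0,\Gamma-\chi ss^\top)\text{ columns};\\ \mathbb H_0&:\ \mathbf X\text{ has i.i.d. }N(0,\Gamma)\text{ columns}.\end{aligned} \tag{4}$$

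In Model A this covariance does two jobs. Its block on $\{i:\xi_i=0\}$ is exactly the identity, so those rows form a clean sample. Also, since $\mathbb Evv^\top=I$, the first two moments of $\mathbf X$ given $s$ equal those under $\mathbb H_0$.

**Theorem 3.3 (Lower bound).** *Fix $\star\in\{\mathrm I,\mathrm A\}$. Let $d\to\infty$ with $R\ge2$ and $\epsilon\ge n^{-1/2}$. Suppose that $\delta\le1/2$ and the integer $L\ge1$ satisfy*
$$\epsilon\log^2d\ \le\ \delta^2\ \le\ \frac{\epsilon\Lambda_\star}{L^{M+3}\log d}. \tag{5}$$
*With probability $1-o(1)$ over $v$, the law $\mathbb H_1$ given $v$ is an instance of Model $\star$. Moreover:*

*(i) Every estimator $\tilde{\mathcal B}$ whose entries are polynomials of degree at most $L$ in the sample has*
$$\mathbb E_{\mathbb H_1}\|\tilde{\mathcal B}-\mathcal B\|_F^2\ge(1-o(1))\delta^2 .$$

*(ii) Uniformly over polynomials $f$ of degree at most $L$,*
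$$\mathbb E_{\mathbb H_1}f\le(1+o(1))(\mathbb E_{\mathbb H_0}f^2)^{1/2}.$$

*(iii) Suppose a learning rule attains $\mathcal E_P\le\delta^2/\log^2d$ with probability at least $1-\gamma$ on every instance of Model $\star$. Then there is a test of $\mathbb H_0$ against $\mathbb H_1$ whose two error probabilities sum to at most $\gamma+o(1)$. It uses one run of the rule, $d^3$ evaluations of the resulting classifier, and polynomial additional time.*

All three statements are unconditional. Part (i) says that low-degree estimators do no better asymptotically than the constant $e$. Part (ii) is the usual low-degree evidence that the test in (iii) cannot run in polynomial time.

If that prediction is correct for (4) at $L=\lceil\log^2d\rceil$, then in the range of the theorem every polynomial-time classifier has worst-case excess risk at least $\min\{1,\epsilon\Lambda_\star\}/\mathrm{polylog}(d)$. This includes classifiers that first train an encoder or a flow.

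**Remark 1 (The price of adaptivity).** Take $p\times p$ matrices with $R=p^{1/3}$ and $\epsilon=p^{-1/3}$, and ignore logarithms. Exhaustive search is consistent in both models once $n\gg p^{4/3}$, which is necessary even without mismatch. Algorithm 2 reaches this sample size in Model I. In Model A, the algorithm and the lower bound meet at $p^{5/3}$.

**Remark 2 (Consequences for CHL).** The hidden components have weight $\delta/\sqrt r$. This is well above CHL's level $\sqrt{p/n}$ whenever $\delta^2\gg Rp/n$, so their signal-strength requirement does not remove the barrier. At their mismatch $\epsilon\approx n^{-1/4}$, the mismatch term vanishes only for $n\gg d^{2/3}$ in Model I, and for $n\gg\min\{(Rd)^{2/3},d^{4/5}\}$ in Model A.

CHL derive their total variation bound from a Kullback–Leibler bound. Our Model I example has large Kullback–Leibler divergence. It limits what total variation control can deliver, and does not rule out an additive bound under that stronger hypothesis.

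## 4 Conclusion

For low-degree methods, a total variation error in Gaussianization is amplified by $\sqrt{d/n}$, and by a further factor of up to $\sqrt R$ if it depends on the sample. One polynomial-time classifier matches both limits.

Two questions remain. The first is whether the adaptive lower bound follows by reduction from a standard hardness assumption. The second concerns the mismatch-free term $Rp/n$. It is minimax optimal for matrices, but we have not tried to optimize it for higher orders.

## Appendix A. Proofs of the Main Theorems

For the upper bounds we may assume that $d$ is large and that $k\le cn$ for a small $c$. Otherwise the claims are trivial.

Couple each draw from $P_y$ maximally with a clean draw from $Q_y$, independently across observations. Let $O$ be the set of $i$ for which either $i$th training tensor differs from its clean copy. Then $|O|$ is stochastically at most $\mathrm{Bin}(n,2\epsilon)+2\epsilon n$. By a Chernoff bound, $|O|\le k$ with probability at least $1-1/d$.

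The clean version of $X_i$ is $X_i^\circ=D+Z_i$. Here $D=\mathrm{mat}_S(\mathcal D)$ has rank at most $R$ and $\|D\|_F\le C$, and the $Z_i$ are i.i.d. $N(0,2\Sigma)$. Define $H^\circ$ and $K^\circ$ from the $X_i^\circ$. In A.1 and A.2 we work on the event $|O|\le k$ and on the events of Lemmas B.2–B.4.

### A.1 Proof of Theorem 3.1

Apply Lemma B.4 to the tensors of CP rank at most $2R$, and let $\eta$ be as in that lemma. We may assume that $R\bar d/n$ is small. Choose $\hat{\mathcal D}$ of CP rank at most $R$ such that
$$|\mathrm{med}_2(V)-\mathrm{med}_1(V)-\langle\hat{\mathcal D},V\rangle|\le2\eta$$
for every unit $V$ of CP rank at most $2R$. Such a tensor exists because $\mathcal D$ qualifies. Taking $V$ proportional to $\hat{\mathcal D}-\mathcal D$ gives $\|\hat{\mathcal D}-\mathcal D\|_F\le4\eta$. Lemma B.4(b) and $\log d\le\bar d$ finish the proof. ∎

### A.2 Proof of Theorem 3.2

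**Step I. Few indices are deleted.** The norm restriction removes only indices in $O$. By Lemmas B.1–B.3, the filters in lines 1 and 3 delete at most $5k$ and $10k$ indices.

In line 4, let $T'$ be the set of clean indices with positive score. By Lemma B.2(b), their total score is at most
$$|T'|\|D\|_F+C\sqrt{|T'|Rp}+(C-C_1)|T'|\sqrt{\log d}\le C_1Rp$$
for large $C_1$. When the check fails, $O$ therefore carries at least half of the score, and this filter deletes at most $2k$ indices. In all, at most $20k$ indices are deleted.

**Step II. The basic inequality.** For the final $J$, put $T=J\cap O$ and write
$$\frac1{|J|}\sum_{i\in J}X_i=D+z+b,\qquad b=\frac1{|J|}\sum_{i\in T}X_i,\qquad z=\frac1{|J|}\Big(\sum_{i\in J\setminus O}Z_i-|T|D\Big).$$
Lemma B.2(b) gives $\|z\|_{(2R)}^2\le C\zeta$, where $\zeta=(Rp+k\log d)/n$. Let $h=\|\hat D-D\|_F$. Since $\hat D$ is a best rank-$R$ approximation,
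$$h^2\le2\langle z+b,\hat D-D\rangle. \tag{6}$$
Line 1 also gives
$$\Big\|\sum_{i\in T}X_i\Big\|_F^2\le k(C_1d+2\theta)\le Ckd\log d. \tag{7}$$

**Step III. Model A.** By (2), line 3 and (7), $\|b\|_{(2R)}^2\le C(k/n)\Lambda_{\rm A}\log d$. The matrix $\hat D-D$ has rank at most $2R$, so (6) yields
$$h^2\le C\{\zeta+(k/n)\Lambda_\star\log d\} \tag{8}$$
with $\star=\mathrm A$.

**Step IV. Model I.** Here we bound $\langle b,\hat D\rangle$ and $-\langle b,D\rangle$ separately. The stopping condition in line 4 gives
$$\langle b,\hat D\rangle\le C\,\frac{k\sqrt{\log d}+Rp}{n}\,(\|D\|_F+h)\le C\zeta+h^2/8. \tag{9}$$

Put $G=J_1\setminus O$ and $O_1=J_1\cap O$, so that $|G^c|\le6k$. The indices deleted in line 2 include a set $T_0\subset G$ of size $k$. By Lemma B.2(a) and line 1,
$$\sum_{i\in T_0}r_i=1_{T_0}^\top H^\circ1-1_{T_0}^\top H^\circ1_{G^c}+1_{T_0}^\top H1_{O_1}\ge-(1+\sqrt6+2)k\theta .$$
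Every index that survives line 2 thus has $r_i\ge-6\theta$. Consequently
$$1_T^\top H1_G=\sum_{i\in T}r_i-1_T^\top H1_{O_1}\ge-8k\theta .$$
On the other hand, $T$ and $G$ are disjoint, so
$$1_T^\top H1_G=|G|\Big\langle\sum_{i\in T}X_i,D\Big\rangle+\Big\langle\sum_{i\in T}X_i,\sum_{j\in G}Z_j\Big\rangle .$$
By Lemma B.2(c) and (7), the last term is at most $Ck\theta$. This is the only use of Model I. It follows that
$$-\langle b,D\rangle\le Ck\theta/n^2\le C(k/n)\Lambda_{\rm I}\log d. \tag{10}$$
Inserting (9) and (10) in (6) proves (8) with $\star=\mathrm I$.

**Step V. Classification.** We have $k\le6\epsilon n+2\log d$. Also $\Lambda_\star\log^2d\le CRp$, because $n\ge p\ge\sqrt d$. So (8) gives the stated estimation bound. Lemma B.4(b), with $\nu=Rp$, gives the risk bound. ∎

### A.3 Proof of Theorem 3.3

**Step I. The instance is admissible.** The tensor $\mathcal B=e+av$ has CP rank at most $R$. The variable $\|v\|^2/d$ has mean one and variance at most $2/d$. Hence $\Delta\in[1/3,2]$ with probability $1-o(1)$.

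In Model I, given $v$, the class-2 sample is i.i.d. from
$$P_2=(1-q)Q_2+qN\big(e+a(1-1/q)v,\,I\big).$$

In Model A, take $P=Q$. We have $q\ge\epsilon/2$ and $1^\top s=0$. By (5) and $\Lambda_{\rm A}\le d/n$,
$$\|s\|^2\le na^2/q\le2/\log d\le1/2 .$$
So $\Gamma-ss^\top\succeq I/2$ and (4) is well defined. Given $(s,v)$, the rows with $\xi_i=0$ are i.i.d. $N(av,I)$. The adversary draws $\xi$, keeps those rows, and redraws the other $qn\le\epsilon n$ rows from their conditional law.

The class-1 sample is independent of everything else under both hypotheses. It can therefore be averaged out in (i) and (ii).

**Step II. Moments of $s$.** For an independent copy $s'$, we have $\|\mathbb Es^{\otimes j}\|_F^2=\mathbb E\langle s,s'\rangle^j$.

In Model I, $\langle s,s'\rangle$ is a sum of independent centered terms, each bounded by $a^2/q^2$, with total variance at most $na^4/q^2$. In Model A it equals $-(a/q)\sum_{i:\xi_i'=1}s_i$. Sampling these terms with replacement can only increase absolute moments (Hoeffding 1963, Theorem 4), and it produces a sum with the same two bounds.

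Since $q\ge n^{-1/2}/2$, Bernstein's inequality gives in both cases
$$\|\mathbb Es^{\otimes j}\|_F\le\sigma^j\quad(j\le L),\qquad\sigma^2=CLa^2\sqrt n/\epsilon. \tag{11}$$

**Step III. Hermite moments of $v$.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^d$, and put $w=v+\mathrm i\chi g$ with $\mathrm i^2=-1$. We claim that
$$\|\mathbb Ew^{\otimes j}\|_F\le\omega^j\quad(j\le L+1),\qquad\omega=2(L+1)^{1+M/4}(d/r)^{1/4}. \tag{12}$$

A sum of $d_m$ independent signs has $l$th moment at most $(ld_m)^{l/2}$. Multiplying over the modes gives $\|\mathbb EU_1^{\otimes l}\|_F\le(l^Md)^{l/4}$. This proves (12) in Model I.

By Wick's formula, $\|\mathbb Eg^{\otimes l}\|_F\le(l^2d)^{l/4}$. In Model A, write $w=r^{-1/2}\sum_tY_t$ with i.i.d. $Y_t=U_t+\mathrm ig_t$. Then
$$\|\mathbb EY_t^{\otimes l}\|_F\le2^l(l^Md)^{l/4},\qquad\mathbb EY_t^{\otimes l}=0\quad(l=1,2,3).$$
The odd moments vanish by symmetry, and the second vanishes because $\mathbb EU_tU_t^\top=I$.

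Expand $\mathbb Ew^{\otimes j}$ over maps $[j]\to[r]$. Only maps whose nonempty fibers all have size at least four contribute. There are at most $j^jr^{j/4}$ of these, and each contributes at most $r^{-j/2}2^j(j^Md)^{j/4}$ in norm. This proves (12).

Put $\rho=\sigma\omega$. Since $\Lambda_\star\le\sqrt{2rd/n}$, condition (5) gives
$$L\rho^2\le\frac{CL^{4+M/2}\delta^2}{\epsilon\sqrt{rd/n}}\le\frac C{\log d}. \tag{13}$$

**Step IV. Proof of (ii).** For a homogeneous polynomial $f(\mathbf T)=\langle A,\mathbf T^{\otimes j}\rangle$ with $A$ symmetric, write $|f|=\|A\|_F$. This norm is submultiplicative, because symmetrization does not increase the Frobenius norm. If $f=\sum_{|\alpha|=j}\kappa_\alpha\mathbf T^\alpha/\alpha!$, then $\sum_\alpha\kappa_\alpha^2/\alpha!=j!\,|f|^2$.

For $\mathbf T\in\mathbb R^{n\times d}$, let
$$F(\mathbf T)=\mathbb E\exp(s^\top\mathbf Tw)=\mathbb E\exp\big(s^\top\mathbf Tv-\chi\|\mathbf T^\top s\|^2/2\big).$$
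By (11) and (12), its part of degree $j\le L$ satisfies $|F_j|\le\rho^j/j!$.

The matrix $\Gamma^{-1/2}\mathbf X$ is standard Gaussian under $\mathbb H_0$. Since $\Gamma s=s$,
$$\mathbb E_{\mathbb H_1}\exp\big(\langle\mathbf T,\Gamma^{-1/2}\mathbf X\rangle-\|\mathbf T\|_F^2/2\big)=F(\mathbf T).$$
The left side generates the expectations of the Hermite polynomials. Their orthogonality under $\mathbb H_0$ gives
$$\sup_{\deg f\le L}\frac{(\mathbb E_{\mathbb H_1}f)^2}{\mathbb E_{\mathbb H_0}f^2}=\sum_{j\le L}j!\,|F_j|^2\le e^{\rho^2}=1+o(1).$$

**Step V. Proof of (i).** We use Theorem 2.2 of Schramm and Wein (2022), which states the following. Let $(x,X')$ have finite moments, and observe $X'$ plus independent standard Gaussian noise. Then every polynomial $f$ of degree at most $L$ in the observation satisfies
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le L}\frac{\kappa_\alpha^2}{\alpha!},\qquad\text{where}\quad\sum_\alpha\frac{\kappa_\alpha\mathbf T^\alpha}{\alpha!}=\frac{\mathbb E\,xe^{\langle\mathbf T,X'\rangle}}{\mathbb E\,e^{\langle\mathbf T,X'\rangle}}.$$

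Because $\Gamma-\chi ss^\top\succeq I/2$, the observation $\sqrt2\,\mathbf X$ has this form. Let $x$ range over the entries of $v$. Deterministic Gaussian factors cancel from the ratio, which becomes $(N/F)(\sqrt2\,\mathbf T)$ with
$$N(\mathbf T)=\mathbb E\,v\exp(s^\top\mathbf Tw).$$

Write $v=w-\mathrm i\chi g$ and integrate by parts in $g$. This gives
$$\|\mathbb E\,v\otimes w^{\otimes j}\|_F\le\omega^{j+1}+j\sqrt d\,\omega^{j-1}.$$
Hence $|N_j|\le\beta\rho^j$ with $\beta=\omega+\sqrt d/\omega$, where the norm now also sums over the entries of $v$.

By submultiplicativity, the norms of the parts of $N/F$ up to degree $L$ are dominated by the coefficients of
$$\frac\beta{1-\rho t}\Big(1-\frac{\rho t}{1-\rho t}\Big)^{-1}=\frac\beta{1-2\rho t}.$$
Summing over the entries of $v$ and using (13), we obtain
$$\mathbb E\|\tilde{\mathcal B}-\mathcal B\|_F^2\ge a^2\Big(d-\beta^2\sum_{j\le L}j!\,(8\rho^2)^j\Big)\ge a^2(d-2\beta^2).$$

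It remains to check that $\beta^2=o(d)$. First, $\omega\to\infty$ because $d/r\ge p$. Second, (5) forces $L^{M+3}\le\Lambda_\star$, so $\omega^2\le Cd/\sqrt n$. As $a^2d=\delta^2$, part (i) follows.

**Step VI. Proof of (iii).** We recover the hidden direction from the Chow parameters of the classifier. Run the rule to obtain a $\{0,1\}$-valued $\Upsilon$. Let $\hat c$ be the average of $\Upsilon(g)g$ over $d^3$ fresh standard Gaussian tensors $g$. Let $\hat V$ be
$$\Pi_R\,\mathrm{mat}_S\big(\hat c/\langle\hat c,e\rangle-e\big),$$
normalized to unit norm and viewed as a vector in $\mathbb R^d$. Reject $\mathbb H_0$ if $\hat V$ is defined and $\|\mathbf X\hat V\|_2>\sqrt{n\log d}$.

We have $\|\Gamma\|\le2$. Chevet's inequality bounds the expected supremum of $\|\mathbf XV\|_2$ under $\mathbb H_0$, over unit $V$ whose unfolding has rank at most $R$, by $C(\sqrt n+\sqrt{Rp})\le C\sqrt n$. So the type I error is $o(1)$. The same bound holds for $\mathbf W$ under $\mathbb H_1$.

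Now work under $\mathbb H_1$ and suppose that the rule succeeds. By (1) and (5), $\mathcal E_Q(\Upsilon)\le3\delta^2/\log^2d$. Let $\Upsilon^*$ be the Bayes rule for $Q$, and let $\ell(g)=\exp(\langle g,\mathcal B\rangle-\Delta^2/2)$. Then
$$2\mathcal E_Q(\Upsilon)=\mathbb E\,|\ell(g)-1|\,\mathbf 1\{\Upsilon(g)\ne\Upsilon^*(g)\}.$$
Since $\mathbb P(|\ell(g)-1|\le t)\le Ct$, the disagreement probability $u$ is at most $Ct+2\mathcal E_Q/t$ for every $t>0$. Thus $u\le C\delta/\log d$.

Gaussian tails and $\delta\ge d^{-1/4}$ now give
$$\|\mathbb E(\Upsilon-\Upsilon^*)(g)\,g\|_2\le Cu\sqrt{1+\log(1/u)}=o(\delta).$$
Also $\mathbb E\,\Upsilon^*(g)g=\varphi(\Delta/2)\mathcal B/\Delta$, where $\varphi$ is the normal density. The Monte Carlo error is $O_P(1/d)$, and $\langle\mathcal B,e\rangle=1+O_P(a)$. Therefore
$$\hat c/\langle\hat c,e\rangle-e=av+o_P(\delta).$$

Rank truncation at most doubles this error. So $\langle\hat V,v\rangle\ge\sqrt d/2$, except with probability $o(1)$. Likewise $\|s\|^2\ge cna^2/\epsilon$, except with probability $o(1)$. By (5),
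$$\|\mathbf X\hat V\|_2\ge c\delta\sqrt{n/\epsilon}-O_P(\sqrt n)\ge c'\sqrt n\log d ,$$
and the test rejects. ∎

## Appendix B. Technical Lemmas

**Lemma B.1.** *If $O$ carries at least a fraction $\lambda$ of the total score in every round, Procedure 1 deletes at most $k/\lambda$ indices. If $\|H^\circ\|\le\theta$ and $\|K^\circ\|\le\theta^2$, this holds with $\lambda=1/5$ in line 1 and $\lambda=1/10$ in line 3.*

*Proof.* The indices in $O$ can spend at most $k$ in total. So all indices together spend at most $k/\lambda$, and each deleted index has spent one.

Let $A$ be $H_J$ or $K_J$ when the check fails. Split $\psi=\psi'+\psi''$, where $\psi'$ is supported on the coordinates involving no index of $O$. That principal block of $A$ has norm at most $\|A\|/2$. Restricting the eigenvector equation to these coordinates gives $\|\psi'\|\le\|\psi'\|/2+\|\psi''\|$, so $\|\psi''\|^2\ge1/5$. The score of $O$ is at least $\|\psi''\|^2$. The total score is 1 in line 1 and 2 in line 3. ∎

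**Lemma B.2.** *For large $C_1$, the following hold with probability at least $1-Cd^{-c}$.*

*(a) $\max_i\|X_i^\circ\|_F^2\le C_1d$, $\ \|H^\circ\|\le\theta$, and $\|H^\circ1\|_\infty\le\theta$.*

*(b) For all $T\subset[n]$,*
$$\Big\|\sum_{i\in T}Z_i\Big\|_{(2R)}^2\le C|T|\big(Rp+\min\{|T|,|T^c|\}\log d\big).$$

*(c) In Model I, for all disjoint $T,G\subset[n]$ with $|T|\le k$ and $|G^c|\le6k$,*
$$\Big|\Big\langle\sum_{i\in T}X_i,\sum_{j\in G}Z_j\Big\rangle\Big|\le C\sqrt{nk\log d}\ \Big\|\sum_{i\in T}X_i\Big\|_F .$$

*Proof.* (a) The first bound is Gaussian norm concentration. By Bernstein's inequality and a net, the Gram matrix of the $Z_i$ is within $C\sqrt{nd}$ of a multiple of $I_n$. The terms involving $D$ have norm at most $Cn$. Removing the diagonal deletes the multiple of $I_n$ and at most doubles the norm of the remainder.

Given $X_i^\circ$, the $i$th row sum is Gaussian with mean $(n-1)\langle X_i^\circ,D\rangle$ and variance at most $Cn\|X_i^\circ\|_F^2$. A union bound shows that all row sums are $O(\sqrt{nd\log d})$.

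(b) The norm $\|\cdot\|_{(2R)}$ is 1-Lipschitz, and its mean at $\sum_TZ_i$ is at most $C\sqrt{|T|Rp}$. There are at most $2n^j$ sets with $\min\{|T|,|T^c|\}=j$. Apply Gaussian concentration and a union bound.

(c) For fixed disjoint $T$ and $G$ the two sums are independent, and the second is $N(0,2|G|\Sigma)$. There are at most $n^{Ck}$ such pairs of sets. ∎

**Lemma B.3.** *With probability at least $1-1/d$, $\ \|K^\circ\|\le Cnd\log^2d$.*

*Proof.* Write $X_i^\circ=B_1^{1/2}(D'+\Xi_i)B_2^{1/2}$. Here the $\Xi_i$ are standard Gaussian matrices, $\|D'\|_F\le C$, and $\|B_1\|,\|B_2\|\le C$.

Let $f$ be a matrix-valued polynomial in standard Gaussian variables, with all dimensions at most $d^C$. Put $l=\lceil\log d\rceil$ and $\|f\|_{L^l}=(\mathbb E\|f\|^l)^{1/l}$. The Maurey–Pisier inequality (Pisier 1986) states that
$$\|f-\mathbb Ef\|_{L^l}\le\frac\pi2\Big\|\sum_tg_t\,\partial_tf\Big\|_{L^l}$$
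for independent standard Gaussians $g_t$. The matrix Khintchine inequality then gives
$$\|f\|_{L^l}\le\|\mathbb Ef\|+C\sqrt l\,\big(\|\nabla_{\rm row}f\|_{L^l}+\|\nabla_{\rm col}f\|_{L^l}\big).$$
The two gradients append the derivative index $t$ to the row index or to the column index of $f$.

Apply this four times to $K^\circ$. Then $\|K^\circ\|_{L^l}$ is at most $Cl^2$ times the largest norm of an expected derivative of order at most four, with each derivative index assigned to rows or columns.

By the product rule and Wick's formula, each such matrix is a sum of boundedly many terms. In a term, each of the four factors in the trace is differentiated, replaced by its mean, or paired with another factor. The term is the Kronecker product of a *sample part*, involving the indices in $[n]$, and a *feature part*.

*The sample part.* Call a differentiated factor *crossed* if its derivative index and its sample index lie on opposite sides. A crossed factor contributes 1 to the norm, and an uncrossed one contributes $\sqrt n$.

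A mean factor also contributes $\sqrt n$. Its feature part is that of an uncrossed factor contracted with $D'$. Up to a constant, we may therefore count it as uncrossed.

Factors adjacent in the trace have their sample indices on opposite sides, so pairing them contributes 1. Pairing opposite factors contributes $\sqrt n$.

*The feature part.* This is a Kronecker product of strands, each carrying a bounded power of $B_1$ or $B_2$. Up to constants, a strand of dimension $p'\in\{d_S,d_{S^c}\}$ contributes 1 if it joins rows to columns, $\sqrt{p'}$ if both ends lie on one side, and $p'$ if it is closed.

These rules give the following bounds, up to constants.

| Pairs | Crossed factors | Sample part | Feature part |
|---|---|---|---|
| none | 0 | $n^2$ | $1$ |
| none | 1 | $n^{3/2}$ | $\sqrt d$ |
| none | at least 2 | $n$ | $d$ |
| one adjacent | 0 | $n$ | $p$ |
| one adjacent | at least 1 | $\sqrt n$ | $p\sqrt d$ |
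| one opposite | any | $n^{3/2}$ | $\sqrt d$ |
| two adjacent | 0 | $1$ | $pd$ |
| two opposite | 0 | $n$ | $d$ |

Since $p\le n\le d$, every product is at most $nd$. Markov's inequality for the $l$th moment finishes the proof. ∎

**Lemma B.4.** *Let $\mathcal V$ be either the tensors of CP rank at most $2R$, with $\nu=R\bar d$, or the tensors whose unfolding has rank at most $R$, with $\nu=Rp$. With probability at least $1-Cd^{-c}$:*

*(a) If $(k+\nu)/n\le c$, then for $y=1,2$ and every unit $V\in\mathcal V$,*
$$|\mathrm{med}_y(V)-\langle\mathcal M_y,V\rangle|\le\eta:=C\big(k/n+\sqrt{\nu/n}\big).$$

*(b) For every $\hat{\mathcal D}\in\mathcal V$, the rule (3) satisfies*
$$\mathcal E_P\le C\big\{\|\hat{\mathcal D}-\mathcal D\|_F^2+(k+\nu)/n\big\}.$$

*Proof.* (a) Membership in $\{\mathcal X:\langle\mathcal X,V\rangle\le t\}$ is decided by the sign of a polynomial of degree at most $M$ in $O(\nu)$ parameters. By Warren's (1968) bound on sign patterns, these sets have VC dimension $O(\nu)$. Their clean empirical probabilities are therefore uniformly accurate to $C\sqrt{\nu/n}$, with probability at least $1-2e^{-\nu}$. Altering $k$ points changes them by at most $k/n$. Inverting the Gaussian distribution function near $1/2$ proves (a).

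(b) We may assume that the right side is small. A clean block average has mean $c_m\Sigma_m$, a normalized partial trace of $\Sigma$, with eigenvalues in $[C_0^{-1},C_0]$. Since $d_m^2\le C_0d$, Bernstein's inequality and a net put it within $C\sqrt{k/n}$ of this mean with probability at least $0.9$.

With probability at least $1-e^{-ck}$, this holds for $7k$ clean block averages, and hence for $6k$ observed ones. Any two majorities intersect, so $\|\hat\Sigma_m-c_m\Sigma_m\|\le C\sqrt{k/n}$. With $\bar c=\prod_mc_m\asymp1$, it follows that
$$\|\bar c\,\hat{\mathcal B}-\mathcal B\|_F\le C\big(\|\hat{\mathcal D}-\mathcal D\|_F+\sqrt{k/n}\big).$$

Let $\vartheta$ be the angle between $\Sigma^{1/2}\hat{\mathcal B}$ and $\Sigma^{1/2}\mathcal B$. Then $1-\cos\vartheta\le C\|\bar c\,\hat{\mathcal B}-\mathcal B\|_F^2$. Under $Q$, the rule (3) has error
$$\tfrac12\Phi\big(-\tfrac\Delta2\cos\vartheta+t\big)+\tfrac12\Phi\big(-\tfrac\Delta2\cos\vartheta-t\big)\le\Phi\big(-\tfrac\Delta2\big)+C(1-\cos\vartheta)+Ct^2,$$
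where $\Phi$ is the normal distribution function and $t$ is the standardized error of the threshold. Mode products preserve $\mathcal V$, so $\hat{\mathcal B}\in\mathcal V$ and part (a) gives $|t|\le C\eta$. The Bayes error under $Q$ is $\Phi(-\Delta/2)$, and (1) completes the proof. ∎
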